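# Sharp Input-wise Stability of Tilted Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

Tilted Schrödinger Bridge Matching (TSBM) fine-tunes a bridge from $p_0$ to $p_1$ into the bridge from $p_0$ to $p_1^r\propto p_1e^r$. Its convergence theorem does not say how much the translation of a given input changes. We determine the best such guarantee, up to universal constants, for a Brownian reference of variance $\varepsilon$, targets of diameter at most $D$ and rewards of oscillation at most $\delta$. For a standard Gaussian source in $\mathbb R^d$, the worst-case mean displacement of the outputs is of order

$$D\min\Big\{1,\ \delta\sqrt{1+\min(D/\varepsilon,\sqrt d)}\Big\}.$$

At $\varepsilon=0$ this is a sharp $d^{1/4}$ law for Brenier maps. We also find the sharp order for a uniform source on the cube and, unless $\delta$ is exponentially small, for the worst bounded source. Finally, for a Gaussian source and $\varepsilon\le1$, we construct a target in $[-1,1]^d$ and a linear reward of oscillation $O(d^{-1/4})$. On 99% of inputs, the exact tilted bridge flips almost half of the pixels and lowers the expected reward.

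## 1 Introduction

A Schrödinger Bridge (SB) translates a source law $p_0$ into a target law $p_1$ while staying as close as possible to a reference diffusion (Léonard, 2014). Kholkin, Burnaev and Korotin (2026) introduced TSBM, which adapts a pretrained bridge $P=\mathrm{SB}(p_0,p_1)$ to a reward $r$. They prove that its exact iterates converge to the tilted bridge $P^r=\mathrm{SB}(p_0,p_1^r)$. In their experiments, the reward rises and attributes unrelated to it are largely preserved.

However, a user of a translation model supplies one input and sees one output. It is natural to ask whether the guarantee can be strengthened to this level. Does a weak reward change each translation only slightly? Does it improve most of them?

We show how far such a strengthening can go. Our contributions are:

1. **Sharp moduli.** We give matching upper and lower bounds on the worst-case displacement for three classes of sources (§3). For a Gaussian source, the critical oscillation is $d^{-1/4}$ whenever $\varepsilon\le D/\sqrt d$. Linear rewards attain all the lower bounds.

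2. **Construction.** We use error-correcting codes to build classes of outputs that are far apart but that the source can barely tell apart (§4). A weak reward then sends almost every input to a different class, and to a lower reward.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $W_1$ is the 1-Wasserstein distance, and $\mathrm{TV}\in[0,1]$ is total variation. The oscillation $\operatorname{osc}r=\sup r-\inf r$ is taken over the support of $p_1$ unless stated otherwise. The letters $c,C$ denote positive constants that depend only on their subscripts. The reference is Brownian motion with variance $\varepsilon=\sigma^2$ per unit time.

## 2 Background

**Schrödinger bridges.** Let $p_0$ have finite second moment and let $p_1$ have compact support. The endpoint law $\pi$ of the bridge, called its *plan*, minimizes

$$-\mathbb E_\pi[X\cdot Y]+\varepsilon\,\mathrm{KL}(\pi\,\|\,p_0\otimes p_1)$$

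over couplings of $p_0$ and $p_1$. The endpoints are joined by Brownian bridges. This definition also covers targets without a density. We write $\pi_x$ for the law of the output $Y$ given the input $X=x$, and $\pi^r$ for the plan of $(p_0,p_1^r)$.

We use two standard facts.

- **(F1)** For $\varepsilon>0$ the plan is unique and has density $e^{x\cdot y/\varepsilon+\alpha(x)+\beta(y)}$ with respect to $p_0\otimes p_1$. Conversely, a coupling of this form is the plan of its marginals (Nutz, 2022).
- **(F2)** For fixed $\varepsilon>0$, the plan is weakly continuous in the marginals (Ghosal et al., 2022). If $p_0$ has a density, the plan converges weakly as $\varepsilon\downarrow0$ to the plan of the Brenier map (Nutz, 2022). We take this limit as the plan for $\varepsilon=0$.

**Conditional and marginal tilts.** The *conditional tilt* replaces each $\pi_x$ by the law proportional to $e^r\pi_x$. It is the result of the first exact TSBM stage, and its terminal law is generally not $p_1^r$ (Domingo-Enrich et al., 2025). The later stages remove this bias by learning a corrector (Liu et al., 2025; Kholkin et al., 2026). We study their limit $\pi^r$, so our results apply to every exact solver of the tilted problem.

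## 3 Stability of a Tilted Bridge

We define the quantity of interest in §3.1 and determine its order in §3.2. All proofs are in Appendix A.

### 3.1 Input-wise displacement

> **Definition 1 (Displacement and modulus).** For two couplings with source $p_0$, let
> $$\Delta(\pi,\pi')=\int W_1(\pi_x,\pi'_x)\,p_0(\mathrm dx).$$
> The modulus $\mathfrak M_{p_0}(\delta,D,\varepsilon)$ is the supremum of $\Delta(\pi,\pi^r)/D$ over targets whose support has diameter at most $D$ and rewards with $\operatorname{osc}r\le\delta$.

Equivalently, $\Delta$ is the minimum of $\mathbb E\|Y-Y'\|$ over triples with $(X,Y)\sim\pi$ and $(X,Y')\sim\pi'$. A lower bound on $\Delta$ therefore holds however the two samplers share randomness.

The function $\Delta$ is a metric. By tightness of the triples, it is weakly lower semicontinuous. We have $\Delta(\pi,\pi^r)\le D\,\mathrm{TV}(\pi,\pi^r)$, so $\mathfrak M_{p_0}\le1$. At $\varepsilon=0$, $\Delta$ is the $L^1(p_0)$ distance between Brenier maps.

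Neither the reward nor the new marginal forces a large displacement.

**Proposition 1 (Stable baselines).** *Let $\operatorname{osc}r\le\delta$. The conditional tilt has displacement at most $\delta D/4$ from $\pi$ and lowers the expected reward of no input. Some coupling of $p_0$ and $p_1^r$ has the same two properties.*

Any further displacement thus comes from requiring the new coupling to be a Schrödinger bridge.

### 3.2 Sharp moduli

**Assumption 1 (Log-concave source).** The source has density $e^{-V}$ on an open convex set, with $V$ smooth and convex. Its Poincaré constant is at most $\ell^2$, and $\mathsf S\ge\int\|\nabla p_0\|$. The gradient is distributional, so it includes the jump at the boundary.

For $\mathcal N(0,I_d)$ we may take $\ell=1$ and $\mathsf S=\sqrt d$. For the uniform law on $[-1,1]^d$ we may take $\ell=1$ and $\mathsf S=d$.

**Proposition 2 (Upper bound).** *Under Assumption 1, let the target have diameter at most $D$ and let $\operatorname{osc}r\le\delta$. For every $\varepsilon\ge0$, with $D/0=\infty$,*

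$$\Delta(\pi,\pi^r)\le\delta D\sqrt{1+\ell\min(D/\varepsilon,\mathsf S)},\qquad \mathrm{TV}(\pi,\pi^r)\le\frac\delta2\sqrt{1+\ell D/\varepsilon}.\tag{1}$$

*For the standard Gaussian source, the first bound also holds with $5\sqrt{\mathrm{KL}(p_1^r\|p_1)}$ in place of $\delta$.*

The first bound requires no regularity of the target and stays finite as $\varepsilon\to0$. Our main result is that its dependence on every parameter is optimal for both model sources.

> **Theorem 1 (Gaussian and uniform sources).** *Let $p_0=\mathcal N(0,I_d)$ and $\mathsf S=\sqrt d$, or let $p_0$ be uniform on $[-1,1]^d$ and $\mathsf S=d$. Put $B=\min(D/\varepsilon,\mathsf S)$. For all $d\ge1$, $\delta,D>0$ and $\varepsilon\ge0$,*
> $$c\min\{1,\delta\sqrt{1+B}\}\le\mathfrak M_{p_0}(\delta,D,\varepsilon)\le\min\{1,\delta\sqrt{1+B}\}.$$
> *The lower bound is attained by a finitely supported target and a linear reward.*

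Sources in image-to-image translation need not be log-concave. Without log-concavity, the dependence on $\delta$ becomes a square root.

**Theorem 2 (Arbitrary bounded sources).** *Let $\varepsilon>0$ and $L=D_0D/\varepsilon$. Suppose that $\min(L,d)\ge C$ and $e^{-c\min(L,d)}\le\delta\le1$. Then*

$$c\min\{1,\sqrt{\delta L}\}\le\sup_{p_0}\mathfrak M_{p_0}(\delta,D,\varepsilon)\le\min\{1,\sqrt{\delta L}\},$$

*where $p_0$ ranges over laws whose support has diameter at most $D_0$. The lower bound is attained by a linear reward.*

The table gives the order of the smallest oscillation that can move the outputs by a constant fraction of $D$, when $\varepsilon$ is small and $d$ is large.

| Update | Source | Critical oscillation |
|---|---|---|
| Conditional tilt | any | $1$ |
| Tilted bridge | standard Gaussian | $\max(\sqrt{\varepsilon/D},\,d^{-1/4})$ |
| Tilted bridge | uniform on the cube | $\max(\sqrt{\varepsilon/D},\,d^{-1/2})$ |
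| Tilted bridge | worst of diameter $D_0$, if $L\le e^{cd}$ | $\varepsilon/(D_0D)$ |

## 4 Targets with Hidden Classes

The lower bound in Theorem 1 arranges the target in $m$ layers along a line. A reward of oscillation $O(1/m)$ moves little mass between the two ends. The optimal plan passes this mass from layer to layer, so almost every input changes layer. To turn this into a large displacement, we make neighboring layers far apart in directions that hardly affect the transport cost.

Write the input as $X=(U,Z)\in\mathbb R\times\mathbb R^n$. Assume that $U$ and $Z$ are independent, and that $U$ has distribution function $\Phi$ and density at most $1/2$. Both sources of Theorem 1 have this form.

> **Definition 2 (Layered target).** Let $\Gamma$ be a finite group of orthogonal maps preserving the law of $Z$. Let $A_0,\dots,A_{q-1}\subset\mathbb R^n$ be orbits of $\Gamma$, called *classes*. For $h>0$ and a probability vector $w$ on $\{0,\dots,m-1\}$, the *layered target* is the law of $(hJ,\xi)$, where $J\sim w$ and $\xi$ is uniform on $A_{J\bmod q}$. The *visibility* of the classes is
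> $$\vartheta=\mathbb E\big[\max_iG_i(Z)-\min_iG_i(Z)\big],\qquad G_i(z)=\varepsilon\log\frac1{|A_i|}\sum_{\xi\in A_i}e^{z\cdot\xi/\varepsilon}.$$

Let $J_w=\min\{j:w_0+\dots+w_j\ge\Phi(U)\}$ be the layer assigned by monotone transport on the line.

**Proposition 3 (The bridge follows the quantiles).** *Let $\varepsilon>0$ and $w_j\ge1/(2m)$ for all $j$. The plan of the layered target satisfies*

$$\pi(J\ne J_w)\le4\sqrt\kappa,\qquad\kappa=m(\vartheta+\varepsilon)/h.$$

We next need well-separated classes of small visibility. In the Gaussian case, their separation is of order $\sqrt n$ times our bound on their visibility, at every noise level.

**Proposition 4 (Hidden classes).** *Fix $q\ge2$ and $\eta\in(0,1)$. The following hold for all $n\ge C_{q,\eta}$, $a>0$ and $\varepsilon>0$, with classes that do not depend on $\varepsilon$.*

*(a) If $Z\sim\mathcal N(0,I_n)$, there are classes in $\{\pm a\}^n$ with $\vartheta\le C_{q,\eta}\,a$. Points of different classes differ in at least $(1-\eta)n/2$ coordinates.*

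*(b) If $Z$ is uniform on $[-1,1]^n$, there are disjoint classes in $\{ae_1,\dots,ae_n\}$ with $\vartheta\le C_q(\varepsilon+a/n)$.*

**Proposition 5 (A weak reward shifts the layers).** *Fix integers $q>K\ge16$ and $\theta\in\{0,1\}$. Let $w$ be uniform and $w'_j\propto e^{r_j}$, where*

$$r_j=\frac{Kj}{m^2}-\theta\,\frac{j\bmod q}{qm}.\tag{2}$$

*For $m\ge C_{K,q}$, all $w'_j$ are at least $1/(2m)$. Moreover, with probability at least $1-16/K-K/q$, the layers $J_w$ and $J_{w'}$ have different classes and, if $\theta=1$,*

$$r_{J_{w'}}\le r_{J_w}-\frac1{2qm}.$$

These statements explain the fourth root. A target of diameter $D$ allows $h\approx D/m$ and $a\approx D/\sqrt d$. For small $\varepsilon$ this gives $\kappa\lesssim m^2/\sqrt d$, so there is room for about $d^{1/4}$ layers.

We now specialize to the scaling of the TSBM experiments, where pixels lie in $[-1,1]$ and $\varepsilon=1$.

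> **Theorem 3 (Most inputs are rewritten and lose reward).** *Let $\eta\in(0,1/2)$, $d\ge C_\eta$ and $p_0=\mathcal N(0,I_d)$. There are a finitely supported target in $[-1,1]^d$ and a linear reward, of oscillation $\delta\le C_\eta d^{-1/4}$ on the whole cube, with the following property. For every $\varepsilon\in(0,1]$, all $x$ in a set of $p_0$-measure at least $1-\eta$ satisfy:*
>
> *(a) Under every coupling of $\pi_x$ and $\pi^r_x$, with probability at least $1-\eta$, the two outputs take opposite values $\pm1$ in at least $(1/2-\eta)d$ pixels on which $r$ does not depend.*
>
> *(b) $\int r\,\mathrm d\pi^r_x\le\int r\,\mathrm d\pi_x-c_\eta\delta$, where $\delta>0$.*

The mean reward still rises, so the remaining inputs collect the whole gain. The scale $d^{-1/4}$ is optimal: at $\varepsilon=1$, Eq. (1) gives $\mathrm{TV}(\pi,\pi^r)\to0$ uniformly over targets in the cube whenever $\delta=o(d^{-1/4})$.

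Kholkin et al. (2026) assume a positive target density, Gaussian tails and a $C^1$ reward bounded above. These conditions can be met by convolving our target with $\mathcal N(0,s^2I_d)$ and smoothly cutting off $r$ outside a neighborhood of the cube. Read $J$ from the nearest atom. By (F2), the probabilities in Proposition 3 then converge to their unsmoothed values as $s\to0$.

## 5 Related Work

**Reward fine-tuning.** Adjoint Matching (Domingo-Enrich et al., 2025) obtains the marginal tilt by making the output independent of the initial noise. TSBM keeps this dependence and builds on the corrector of Liu et al. (2025). Our results are consistent with the theorems of Kholkin et al. (2026). They show that the preservation of content seen in their experiments does not follow from exact convergence.

**Stability of transport.** Brenier maps are Hölder continuous in the target for regular sources (Mérigot et al., 2020; Delalande and Mérigot, 2023; Letrouit and Mérigot, 2024). These results allow the support to move and treat the dimension as fixed. For a fixed finite support, Bansil and Kitagawa (2022) obtain Lipschitz stability with a constant linear in the number of atoms.

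For entropic transport, the Wasserstein stability bounds of Divol et al. (2025) and Chiarini et al. (2024) have constants that, for general targets, diverge as $\varepsilon\to0$. Duan et al. (2026) treat perturbations of both the kernel and the marginals. To our knowledge, the sharp dependence on the dimension under reweighting was not known, even at $\varepsilon=0$.

**Techniques.** Variance comparisons like Lemma 1 below were proved by Delalande (2022) and Chizat et al. (2024) using the Prékopa–Leindler inequality. Their constants involve the oscillation of the cost. We use the needle decomposition of Klartag (2017), including his use of the guiding function to control needle lengths, and obtain the Poincaré constant instead.

Hiding a message in the choice of a coset goes back to Wyner (1975). Khot and Naor (2006) used the improved Poincaré inequality for functions invariant under a code with large dual distance. Proposition 4(a) is a Gaussian version of that idea. The upper bound in Theorem 2 uses the standard identity for the symmetrized entropy of two plans.

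## 6 Discussion

**Potential impact.** A small change of the output distribution does not certify a small change of the translator. Evaluations of bridge fine-tuning should therefore compare old and new outputs on the same input, and report how reward changes are distributed across inputs. For log-concave sources, Proposition 2 gives a reward strength below which the mean displacement is guaranteed to be small.

**Limitations and future work.** Our lower bounds are worst-case, and we make no claim about natural image data. We treat only Brownian references and bounded targets. Theorem 2 leaves out exponentially small rewards. We do not know whether Proposition 2, with the best values of $\ell$ and $\mathsf S$, is sharp for every log-concave source.

## A Proofs

### A.1 Proof of Proposition 1

For any law $\nu$, put $\nu_\lambda\propto e^{\lambda r}\nu$. The speed of this path in total variation is $\frac12\mathbb E_\lambda|r-\mathbb E_\lambda r|\le\delta/4$. Its mean reward has derivative $\operatorname{Var}_\lambda r\ge0$. Taking $\nu=\pi_x$ proves the first claim. Taking $\nu=p_1$ gives

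$$\mathrm{TV}(p_1,p_1^r)\le\delta/4.\tag{3}$$

For the second claim, let $\rho=\mathrm dp_1^r/\mathrm dp_1$. Keep the old output $Y$ with probability $\min(1,\rho(Y))$. Otherwise, redraw it from the law proportional to $(\rho-1)_+p_1$. The result has law $p_1^r$. A redraw has probability $\mathrm{TV}(p_1,p_1^r)$ and always increases $\rho$, hence $r$. ∎

### A.2 Proof of Proposition 2

Until the last step, assume that $\varepsilon>0$ and the target has finite support. Absorbing the target weights into $\beta$, we write $\pi_x(y)\propto e^{x\cdot y/\varepsilon+\beta(y)}$. Let $T(x)=\mathbb E[Y\mid X=x]$, so that $\nabla T=\operatorname{Cov}(Y\mid X=x)/\varepsilon$.

For a function $g$ on the support, put

$$f(x)=\mathbb E[g(Y)\mid X=x],\qquad v(x)=\operatorname{Var}(g(Y)\mid X=x),\qquad\mathcal E=\mathbb E\,v(X).$$

**Lemma 1.** *Under Assumption 1, $(\mathbb E|f-\mathbb Ef|)^2\le\sqrt3\,(\ell D/\varepsilon)\,\mathcal E$. For the standard Gaussian source, $\operatorname{Var}f\le\sqrt3\,(D/\varepsilon)\,\mathcal E$.*

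*Proof.* Assume $\mathbb Ef=0$. We use two published results.

The first is the needle decomposition (Klartag, 2017, Theorems 1.2, 1.4 and 1.5), which is trivial for $d=1$. It provides a 1-Lipschitz function $\psi$ and a mixture $p_0=\int\rho_\omega\,\mathrm d\omega$ of probability measures with $\int f\,\mathrm d\rho_\omega=0$. Almost every $\rho_\omega$ is a point mass, or has a log-concave density on an interval of a line along which $\psi$ has slope $\pm1$. For a standard Gaussian source, these densities are 1-strongly log-concave.

The second is that a log-concave density $\rho$ on the line, with distribution function $F$ and standard deviation $s$, satisfies $\min(F,1-F)\le\sqrt3\,s\rho$ (Bobkov, 1999, Proposition 4.1).

Parametrize a needle by arclength $t$, with direction $e$, and let $\chi(t)=e\cdot T(x(t))$. Then $\chi'=\operatorname{Var}(e\cdot Y\mid x)/\varepsilon\ge0$ and $\int\chi'\le D$. Also,

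$$|f'|=|\operatorname{Cov}(g,e\cdot Y\mid x)|/\varepsilon\le\sqrt{v\chi'/\varepsilon}.$$

By Cauchy–Schwarz, $(f(t')-f(t))^2\le(D/\varepsilon)\int_t^{t'}v$ for $t<t'$. Integrating over such pairs gives

$$\int f^2\,\mathrm d\rho_\omega\le\frac D\varepsilon\int vF(1-F)\,\mathrm dt\le\sqrt3\,\frac D\varepsilon\,s_\omega\int v\,\mathrm d\rho_\omega.\tag{4}$$

For point masses, this holds with $s_\omega=0$. In the Gaussian case $s_\omega\le1$, and integrating (4) proves the second claim.

In general, $s_\omega^2=\operatorname{Var}_{\rho_\omega}\psi$, so $\int s_\omega^2\,\mathrm d\omega\le\operatorname{Var}_{p_0}\psi\le\ell^2$. Take square roots in (4), integrate in $\omega$ and apply Cauchy–Schwarz. This proves the first claim. ∎

**Step 1: the response to a tilt.** Let $\nu_\lambda\propto e^{\lambda r}p_1$ for $0\le\lambda\le1$. The potential $\beta_\lambda$ of its plan solves $\nabla\Psi(\beta_\lambda)=\nu_\lambda$, where

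$$\Psi(\beta)=\mathbb E\log\sum_ye^{X\cdot y/\varepsilon+\beta(y)}.$$

The Hessian of $\Psi$ is the form $g\mapsto\mathcal E$, which is positive definite modulo constants. Hence $\beta_\lambda$ can be chosen smooth in $\lambda$.

Take $g=\partial_\lambda\beta_\lambda$, with expectations under the plan at $\lambda$. Differentiating the equation and pairing with $g$ gives $\mathcal E=\operatorname{Cov}(g,r)$. By the law of total covariance,

$$\mathcal E=\mathbb E\operatorname{Cov}(g,r\mid X)+\operatorname{Cov}(f,\mathbb E[r\mid X])\le\frac\delta2\Big(\sqrt{\mathcal E}+\mathbb E|f-\mathbb Ef|\Big).$$

Lemma 1 yields

$$\mathcal E\le\frac{\delta^2}4\Big(1+3^{1/4}\sqrt{\ell D/\varepsilon}\Big)^2\le\delta^2(1+\ell D/\varepsilon).\tag{5}$$

Since $\partial_\lambda\pi_x=(g-f(x))\pi_x$, the plan moves with total variation speed at most $\sqrt{\mathcal E}/2$. This proves the second bound in (1).

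**Step 2: the spread of the outputs.** Let $\mathcal V=\mathbb E\operatorname{tr}\operatorname{Cov}(Y\mid X)$, which is at most $D^2$. For an atom $y_0$, integration by parts gives

$$\mathcal V=\varepsilon\int\operatorname{div}(T-y_0)\,p_0\le\varepsilon D\,\mathsf S.$$

Therefore

$$(1+\ell D/\varepsilon)\,\mathcal V\le D^2\big(1+\ell\min(D/\varepsilon,\mathsf S)\big).\tag{6}$$

For every 1-Lipschitz $\phi$,

$$\big|\partial_\lambda\mathbb E[\phi(Y)\mid x]\big|=|\operatorname{Cov}(\phi,g\mid x)|\le\sqrt{v(x)\operatorname{tr}\operatorname{Cov}(Y\mid x)}.$$

Kantorovich duality and Cauchy–Schwarz give $\Delta(\pi,\pi^r)\le\int_0^1\sqrt{\mathcal E\mathcal V}\,\mathrm d\lambda$. With (5) and (6), this proves the first bound in (1).

**Step 3: the entropy bound.** Let the source be Gaussian. Now let $\sqrt{\nu_\lambda}$ follow the great circle from $\sqrt{p_1}$ to $\sqrt{p_1^r}$ at constant speed, and put $r_\lambda=\partial_\lambda\log\nu_\lambda$. The standard deviation of $r_\lambda$ is twice the length of this arc. The arc is at most $1.6$ times its chord, and the chord is at most $\sqrt{\mathrm{KL}(p_1^r\|p_1)}$.

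As before, $\mathcal E=\operatorname{Cov}(g,r_\lambda)$. Lemma 1 gives $\operatorname{Var}g=\mathcal E+\operatorname{Var}f\le\sqrt3(1+D/\varepsilon)\mathcal E$. By Cauchy–Schwarz,

$$\mathcal E\le\sqrt3(1+D/\varepsilon)\operatorname{Var}r_\lambda\le25(1+D/\varepsilon)\,\mathrm{KL}(p_1^r\|p_1).$$

Use this in place of (5) in Step 2.

**Step 4: limits.** For a general target, partition the support into finitely many small cells. Move the mass of each cell to one of its points, under both $p_1$ and $p_1^r$. This does not increase the diameter, the oscillation of the log-ratio or the relative entropy. Refine the partition and apply (F2) with lower semicontinuity. The case $\varepsilon=0$ follows from (F2) in the same way. ∎

### A.3 Proof of Proposition 3

Write $\pi_x(y)\propto e^{x\cdot y/\varepsilon+\beta(y)}$. The group $\Gamma$ preserves both marginals and the inner product, so it preserves the unique plan. Hence, for $\gamma\in\Gamma$, the difference $\beta(\gamma y)-\beta(y)$ does not depend on $y$. Its sum over the atoms is zero, so it vanishes. Thus $\beta$ is constant on each layer, and for some numbers $b_j$,

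$$\pi(J=j\mid u,z)\propto\exp\big((hju+G_{j\bmod q}(z)+b_j)/\varepsilon\big).$$

By the Gibbs variational principle, this law maximizes the mean of $hju+G_{j\bmod q}(z)+b_j$ plus $\varepsilon$ times the Shannon entropy $H$. Compare it with the point mass at $J_w$ and integrate over $X$. Since $J$ and $J_w$ both have law $w$, the terms $b_j$ cancel:

$$h\,\mathbb E[U(J_w-J)]\le\vartheta+\varepsilon H(J\mid X).\tag{7}$$

Let $u_0<\dots<u_{m-2}$ be thresholds such that, almost surely, $J_w>i$ exactly when $U>u_i$. They are at least $1/m$ apart, by the bounds on $w$ and on the density of $U$. Equality of the two laws also gives

$$\mathbb E[U(J_w-J)]=\mathbb ER,\qquad R=\sum_i(U-u_i)(\mathbf 1_{J_w>i}-\mathbf 1_{J>i}).$$

Put $k=|J-J_w|$. Then $R$ is the sum of the distances from $U$ to the nearest $k$ thresholds on one side of it. In particular, $k\le1+mR$.

Comparing the law of $J-J_w$ with the law $2^{-|i|}/3$ on $\mathbb Z$, we get

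$$H(J\mid X)\le H(J-J_w)\le\log3+(\log2)\,\mathbb Ek\le2+m\,\mathbb ER.$$

We may assume $\kappa\le1/2$. Then (7) gives $m\mathbb ER\le2\kappa+\kappa\,m\mathbb ER$, so $m\mathbb ER\le4\kappa$.

For $t>0$, the variable $U$ lies within $t/m$ of a threshold with probability at most $t$. Outside this event, $k\ge1$ implies $mR\ge t$. Thus $\pi(k\ge1)\le t+4\kappa/t$. Take $t=2\sqrt\kappa$. ∎

### A.4 Proof of Proposition 4

**(a) The code.** Let $k=\lfloor\eta^2n/4\rfloor$ and $b=\lceil\log_2q\rceil$. Choose $\gamma\in(0,1/2)$ with binary entropy $H_2(\gamma)<\eta^2/4$. Draw $k+b$ independent uniform vectors in $\mathbb F_2^n$. Let $\mathcal C'$ be their span and $\mathcal C$ the span of the first $k$.

By Hoeffding's inequality, the probability that some nontrivial combination has weight below $(1-\eta)n/2$ is at most $2^{k+b}e^{-\eta^2n/2}$. The probability that $\mathcal C^\perp$ contains a nonzero word of weight at most $\gamma n$ is at most $2^{H_2(\gamma)n-k}$. Both tend to zero, so we may fix a choice for which neither event occurs.

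Take $q$ distinct cosets $\mathcal C+t_i$ in $\mathcal C'$, and set

$$A_i=\{a(-1)^t:t\in\mathcal C+t_i\}.$$

These are orbits of $\mathcal C$ acting by sign changes, and they have the stated separation.

**Its visibility.** For $\omega\in\mathbb F_2^n$, define

$$G_i^\omega(z)=2^{-n}\sum_{t\in\mathbb F_2^n}(-1)^{\omega\cdot t}\,G_i\big((-1)^tz\big),$$

so that $G_i=\sum_\omega G_i^\omega$. Invariance under $\mathcal C$ forces $G_i^\omega=0$ unless $\omega\in\mathcal C^\perp$. The functions $G_i$ differ only by sign changes of the argument, so $G_i^0=\bar G$ does not depend on $i$.

The function $G_i^\omega$ is odd in $z_l$ when $\omega_l=1$ and even otherwise. The one-dimensional Gaussian Poincaré inequality, applied in each odd coordinate, gives

$$|\omega|\,\mathbb E(G_i^\omega)^2\le\mathbb E\|\nabla G_i^\omega\|^2.$$

By parity, the components for different $\omega$ are orthogonal, and so are their gradients. Also, $\nabla G_i$ lies in the convex hull of $A_i$. Therefore

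$$\mathbb E(G_i-\bar G)^2\le\frac{\mathbb E\|\nabla G_i\|^2}{\gamma n}\le\frac{a^2}\gamma.$$

It follows that $\vartheta\le2\,\mathbb E\max_i|G_i-\bar G|\le2a\sqrt{q/\gamma}$.

**(b)** Take disjoint blocks of $N=\lfloor n/q\rfloor\ge2$ coordinates. Let $A_i$ consist of the points $ae_l$ with $l$ in block $i$, and let $\Gamma$ permute coordinates within blocks. The variables $G_i(Z)$ have the same law. Up to an additive constant, it is the law of

$$G=\varepsilon\log\sum_{l\le N}e^{aZ_l/\varepsilon}.$$

Let $G^{(l)}$ omit the $l$th term, and let $s_l$ be that term's share of the sum. Unless $Z_l$ is the largest coordinate, $s_l\le1/2$ and

$$0\le G-G^{(l)}=-\varepsilon\log(1-s_l)\le2\varepsilon s_l.$$

For the largest coordinate, $G-G^{(l)}\le\varepsilon+aQ$, where $Q$ is the gap between the two largest. Since $Q/2\sim\mathrm{Beta}(1,N)$, we have $\mathbb EQ^2\le9/N^2$. The Efron–Stein inequality gives

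$$\operatorname{Var}G\le\mathbb E\sum_l(G-G^{(l)})^2\le\mathbb E(3\varepsilon+aQ)^2\le9(\varepsilon+a/N)^2.$$

Hence $\vartheta\le6\sqrt q\,(\varepsilon+a/N)$. ∎

### A.5 Proof of Proposition 5

Implied constants depend on $K$ and $q$. Let $\bar r$ be the average of the $r_j$. Since $r_j=O(1/m)$,

$$mw'_j=1+r_j-\bar r+O(m^{-2}).$$

This gives the bound on $w'_j$. After centering, the periodic term in (2) has partial sums $O(1/m)$. Hence, uniformly in $0\le j\le m$,

$$m\sum_{i<j}w'_i=j-\frac K2\,\frac jm\Big(1-\frac jm\Big)+O(1/m).$$

Let $\tau=\Phi(U)$, which is uniform on $[0,1]$, and let $s=J_{w'}-J_w$. The last display first gives $J_{w'}/m=\tau+O(1/m)$. It then shows that $m\tau+\frac K2\tau(1-\tau)$ is within $O(1/m)$ of $[J_{w'},J_{w'}+1]$. Since $m\tau\in[J_w,J_w+1]$, for large $m$ we have

$$\Big|s-\frac K2\tau(1-\tau)\Big|<2.$$

Thus $s\le K$ always. Also $s\ge1$ whenever $\min(\tau,1-\tau)\ge8/K$, an event of probability $1-16/K$.

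The probabilities of the residues of $J_w$ modulo $q$ are nonincreasing. So $(J_w\bmod q)\ge q-K$ has probability at most $K/q$.

Outside these two exceptional events, the class index increases by exactly $s\ge1$. If $\theta=1$ and $m\ge2Kq$, the reward changes by

$$s\Big(\frac K{m^2}-\frac1{qm}\Big)\le-\frac1{2qm}.\qquad∎$$

### A.6 Proof of Theorem 1

The upper bound is Proposition 2. Let $B_0$ be a large universal constant.

**Case $B\le B_0$.** Take two equally weighted atoms at distance $D$, and a linear reward with gap $\delta'=\min(\delta,1)$. Then

$$\Delta(\pi,\pi^r)\ge W_1(p_1,p_1^r)=\frac D2\tanh(\delta'/2),$$

which suffices.

**Case $B>B_0$.** Here $d$ is large. Put $n=d-1$, $K=64$, $q=256$ and $h=D/(2m)$. For the Gaussian source, use Proposition 4(a) with $\eta=1/2$ and $a=D/(4\sqrt n)$. For the uniform source, use Proposition 4(b) with $a=D/4$.

In both cases, the layered target has diameter at most $D$, and different classes are at least $D/4$ apart. Moreover, $\vartheta+\varepsilon\le CD/B$, so $\kappa\le2Cm^2/B$. Choose $m=\lfloor c_0\sqrt B\rfloor$, with $c_0$ small enough that $8\sqrt\kappa\le1/4$. Choose $B_0$ large enough for Propositions 4 and 5 to apply.

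Take uniform weights and the reward (2) with $\theta=0$. This reward is linear in the first coordinate and has oscillation at most $K/m$. The tilted target is layered with weights $w'$, so Proposition 3 gives

$$\pi(J\ne J_w)+\pi^r(J\ne J_{w'})\le1/4.$$

For $\varepsilon=0$, the same inequality follows from (F2). Indeed, the construction is the same for all small $\varepsilon$, and the boundaries of these events have probability zero.

By Proposition 5, $J_w$ and $J_{w'}$ have different classes with probability at least $1/2$. So in any triple coupling $\pi$ and $\pi^r$ on the same input, the outputs have different classes with probability at least $1/4$. Therefore $\Delta(\pi,\pi^r)\ge D/16$. This finishes the proof if $\delta\ge K/m$.

Otherwise let $M=\lceil K/(m\delta)\rceil\le2K/(m\delta)$. By the triangle inequality, some $0\le i<M$ satisfies

$$\Delta\big(\pi^{ir/M},\pi^{(i+1)r/M}\big)\ge\frac D{16M}\ge cD\delta\sqrt{1+B}.$$

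Use $p_1^{ir/M}$ as the pretrained target and $r/M$ as the reward. Its oscillation is at most $\delta$. ∎

### A.7 Proof of Theorem 2

**Upper bound.** In the representation (F1),

$$\beta(y)=-\log\int e^{x\cdot y/\varepsilon+\alpha(x)}p_0(\mathrm dx).$$

Thus $-\varepsilon\nabla\beta$ lies in the convex hull of the support of $p_0$. The same holds for the potential $\beta^r$ of $\pi^r$. Hence $\beta^r-\beta$ is $(D_0/\varepsilon)$-Lipschitz and has oscillation at most $L$.

The source potentials cancel in the symmetrized entropy. By Pinsker's inequality and (3),

$$4\,\mathrm{TV}(\pi,\pi^r)^2\le\mathrm{KL}(\pi^r\|\pi)+\mathrm{KL}(\pi\|\pi^r)=\int(\beta^r-\beta+r)\,\mathrm d(p_1^r-p_1)\le\frac{(L+\delta)\delta}4.$$

Since $\delta\le1\le L$, the upper bound follows.

**Lower bound.** Put

$$A=\frac{\min(L,1/\delta)}{128},\qquad m=\big\lceil40\sqrt{A/\delta}\,\big\rceil,\qquad\zeta=me^{-L/64}.$$

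Then $4\le m\le5/\delta$ and $\min\{1,\sqrt{\delta L}\}/600\le A/m\le1/400$.

With suitable constants in the hypotheses, $\zeta\le10^{-4}\delta$. There are also unit vectors $\xi_j\in\mathbb R^{d-1}$, indexed by $j\in\mathbb Z_m$, with $|\xi_i\cdot\xi_j|\le1/6$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and $m\le5e^{cd}$.

Let $p_0$ be uniform on the points $x_j=\frac{D_0}4(\xi_j+\xi_{j+1})$, and put $y_i=\frac D4\xi_i$. The score $x_j\cdot y_i/\varepsilon$ takes the same value at $i=j$ and $i=j+1$. At every other $i$, it is smaller by at least $L/32$.

Consider the kernel

$$k^\beta(i\mid j)\propto e^{x_j\cdot y_i/\varepsilon+\beta_i},$$

first for $\beta=0$ and then for $\beta_i=A\cos(2\pi i/m)$. Let $\nu^\beta$ be its output law. By (F1), each kernel defines the plan of $(p_0,\nu^\beta)$.

Let $S(t)=1/(1+e^{-t})$. Since $2A\le L/64$, each $i\notin\{j,j+1\}$ has probability at most $e^{-L/64}$. The probabilities of $j+1$ and $j$ are within $\zeta$ of $S(\beta_{j+1}-\beta_j)$ and its complement. As $S$ is $1/4$-Lipschitz,

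$$|m\nu_i^\beta-1|\le\tfrac14|\beta_{i+1}-2\beta_i+\beta_{i-1}|+3\zeta\le10A/m^2+3\zeta\le\delta/100.$$

Take $p_1=\nu^0$ and $r_i=\log(\nu_i^\beta/\nu_i^0)$, with the cosine potential $\beta$. Then $\operatorname{osc}r\le\delta$ and $p_1^r=\nu^\beta$.

The increments of $\beta$ have absolute value at most $1$, and these absolute values sum to at least $2A$. Also $|S(t)-1/2|\ge|t|/5$ for $|t|\le1$. Therefore

$$\mathrm{TV}(\pi,\pi^r)\ge\frac{2A}{5m}-2\zeta\ge\frac{\min\{1,\sqrt{\delta L}\}}{3000}.$$

The atoms are at least $D/4$ apart, so $\Delta(\pi,\pi^r)\ge\frac D4\mathrm{TV}(\pi,\pi^r)$.

To make the reward linear, give $y_i$ the last coordinate $Dr_i/2$, and give every $x_j$ the last coordinate $0$. The scores and both kernels are unchanged. Distances between atoms do not decrease, and the target has diameter at most $D$. ∎

### A.8 Proof of Theorem 3

Set $K=\lceil64/\eta\rceil$ and $q=\lceil4K/\eta\rceil$, so that $16/K+K/q\le\eta/2$. Divide the pixels into a patch of size $k=\lceil\eta d/2\rceil$, one tag pixel, and $n=d-k-1\ge(1-\eta)d$ content pixels.

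Take the classes of Proposition 4(a) with $a=1$. Draw $j$ uniformly from $\{0,\dots,m-1\}$ and form an output as follows:

- every patch pixel equals $j/m$;
- the tag equals $(j\bmod q)/q$;
- the content is uniform on $A_{j\bmod q}$.

Let $\bar y$ be the mean of the patch, and define

$$r(y)=\frac{K\bar y-y_{\mathrm{tag}}}m.$$

On layer $j$, this reward equals (2) with $\theta=1$. Its oscillation is $\delta=2(K+1)/m$ on the cube and at most $(K+1)/m$ on the support.

Let $U$ be the sum of the input's patch pixels divided by $\sqrt k$, and let $Z$ collect all orthogonal directions. The target is then layered with $h=\sqrt k/m$, and $\Gamma$ acts only on the content. The tag adds at most $\mathbb E|X_{\mathrm{tag}}|\le1$ to the visibility. Hence $\kappa\le C_\eta m^2/\sqrt d$ for all $\varepsilon\le1$.

Put $\zeta=\min\{\eta,\,1/(4q(K+1))\}$. Choose $m=\lfloor c'_\eta d^{1/4}\rfloor$, with $c'_\eta$ small enough that $8\sqrt\kappa\le\zeta\eta/2$. Then $\delta\le C_\eta d^{-1/4}$, and Proposition 5 applies for large $d$.

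By Proposition 3 and Markov's inequality,

$$\pi_x(J\ne J_w)+\pi^r_x(J\ne J_{w'})\le\zeta$$

outside a set of inputs of measure at most $\eta/2$. Remove this set and the exceptional set of Proposition 5. The remaining inputs have measure at least $1-\eta$.

For each remaining $x$ and every coupling, the two outputs have different classes with probability at least $1-\zeta$. They then differ in at least $(1-\eta)n/2\ge(1/2-\eta)d$ content pixels, which proves (a). Finally,

$$\int r\,\mathrm d\pi_x^r-\int r\,\mathrm d\pi_x\le-\frac1{2qm}+\zeta\,\frac{K+1}m\le-\frac1{4qm}=-\frac\delta{8q(K+1)},$$

which proves (b). ∎
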